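# The approximation threshold of probabilistic dominating set for survival probabilities in [1/2, 1)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PROBABILISTIC MIN DOMINATING SET, a model of sensor networks with independent failures due to Boria, Murat and Paschos. In graphs of maximum degree $\Delta$, they obtained approximation ratios $\Delta-\ln\Delta$ for identical sensors and $O(\Delta^2/\log\Delta)$ for heterogeneous ones. We show that if all survival probabilities are at most $p$, where $1/2\le p<1$, then ratio $\frac1p\ln\frac1{1-p}$ is achievable in deterministic polynomial time, whatever the degree. Unless **P** = **NP**, this constant is optimal for every fixed rational $p$ in that range, even for identical sensors in bipartite graphs. For unrestricted probabilities we obtain ratio $1+\ln(\Delta+1)$, and we show that in trees the problem is **NP**-hard and has a fully polynomial time approximation scheme.

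## 1 Sensor failures and probabilistic dominating set

In a wireless sensor network, some sensors act as masters, and every other sensor needs a link to one of them. The masters thus form a dominating set. When sensors fail, this set has to be repaired quickly. In the model of Boria, Murat and Paschos [4] (see also [5]), a set of masters is chosen a priori. After the failures, the surviving masters keep their role, and each surviving sensor with no surviving master among its neighbours becomes a master itself. The aim is to minimize the expected number of masters after this repair.

Formally, let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$, and let $\Gamma(v)$ be the set of neighbours of $v$. Vertices survive independently, $v$ with rational probability $p_v\in(0,1]$. Put $q_v=1-p_v$. For $D\subseteq V$, the *contribution* of $v$ and the *functional* are

$$
C_v(D)=\begin{cases}p_v & v\in D,\\ p_v\prod_{u\in\Gamma(v)\cap D}q_u & v\notin D,\end{cases}
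\qquad F(D)=\sum_{v\in V}C_v(D). \tag{1}
$$

The functional is denoted $\mathbb E(G,D,\mathtt M)$ in [4]. PROBABILISTIC MIN DOMINATING SET asks for a dominating set minimizing $F$. We write $\mathrm{opt}$ for the minimum. Since $F$ is additive over connected components, it does not matter whether $G$ is required to be connected.

For $0<p<1$, define

$$\rho(p)=\frac1p\ln\frac1{1-p}.$$

Our main result is the following.

**Theorem 1.** *Let $p\in[1/2,1)$ be rational.*

1. *On instances with $p_v\le p$ for all $v$,* PROBABILISTIC MIN DOMINATING SET *is approximable within ratio $\rho(p)$ in deterministic polynomial time. Here $p$ may be part of the input.*
2. *For fixed $p$, no constant ratio smaller than $\rho(p)$ is achievable in polynomial time unless* **P** = **NP**. *This holds even when all $p_v$ equal $p$, both in bipartite graphs and in split graphs.*

For example, $\rho(1/2)<1.39$, $\rho(0.9)<2.56$ and $\rho(0.99)<4.66$.

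Two elementary facts will be used throughout. The first is that the domination constraint can be dropped.

**Lemma 1.** *From any $D\subseteq V$ one can compute in polynomial time a dominating set $D'$ with $F(D')\le F(D)$. Hence $\mathrm{opt}=\min_{D\subseteq V}F(D)$.*

**Proof.** Add to $D$ all the vertices that it does not dominate. Such a vertex $v$ contributes $p_v$ both before and after the change. No other contribution increases. ∎

For the second fact, write $F=w+\Phi$, where $w(D)=\sum_{v\in D}p_v$ and $\Phi(D)=\sum_{v\notin D}C_v(D)$. Put

$$P=\sum_{v\in V}p_v=\Phi(\emptyset),\qquad d=\max_{u\in V}\sum_{v\in\Gamma(u)}p_v\le\Delta .$$

**Lemma 2.** *For all $D,D^*\subseteq V$,*

$$\Phi(D)-\Phi(D^*)\le\sum_{u\in D^*\setminus D}\bigl(\Phi(D)-\Phi(D\cup\{u\})\bigr). \tag{2}$$

*In particular, $P-\Phi(D^*)\le(1+d)\,w(D^*)$ and $P\le(1+d)\,\mathrm{opt}$.*

**Proof.** We have $\Phi(D)=\sum_vp_v\prod_{u\in D}a_{uv}$, where $a_{vv}=0$, $a_{uv}=q_u$ for $u\in\Gamma(v)$, and $a_{uv}=1$ otherwise. Thus $\Phi(D^*)\ge\Phi(D\cup D^*)$. Now (2) follows, term by term, from the inequality $1-\prod a_i\le\sum(1-a_i)$ for $a_i\in[0,1]$.

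For the second claim, take $D=\emptyset$ and note that $\Phi(\emptyset)-\Phi(\{u\})=p_u\bigl(1+\sum_{v\in\Gamma(u)}p_v\bigr)$. For the third, take $D^*$ optimal. ∎

Section 2 discusses earlier work. Section 3 settles the complexity of the problem in trees. Section 4, which does not depend on Section 3, proves Theorem 1 (Propositions 3 and 4) and then treats small probabilities and bounded degrees.

## 2 Some words about earlier work

A priori optimization originates in the work of Jaillet and Bertsimas; see [3]. For the present problem, Boria, Murat and Paschos [4] give polynomial algorithms in paths, in cycles, and in trees having either degree $O(\log n)$ or identical probabilities. They leave general trees unresolved. The table compares their approximation bounds, which are the best earlier ones known to us, with those proved here.

| Probabilities | Ratio in [4] | Ratio in this paper |
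|---|---|---|
| all equal to $p\in[1/2,1)$ | $\Delta-\ln\Delta$ | $\min\{\rho(p),\,1+\ln(1+p\Delta)\}$ |
| all at most $p\in[1/2,1)$ | $O(\Delta^2/\log\Delta)$ | $\min\{\rho(p),\,1+\ln(1+p\Delta)\}$ |
| arbitrary | $O(\Delta^2/\log\Delta)$ | $1+\ln(1+\Delta)$ |

The logarithmic inapproximability in [4, Proposition 1] comes from setting all probabilities to 1. By Theorem 1, it disappears when they are bounded away from 1.

The closest tight thresholds that we know concern the maximization of concave coverage functions under a cardinality constraint. They are due to Dudycz, Manurangsi, Marcinkowski and Sornat [9] and to Barman, Fawzi and Fermé [2], and they include expected coverage by unreliable sets. A multiplicative guarantee on the covered mass gives no such guarantee on the uncovered mass, which is what (1) charges for.

In trees, **NP**-hardness and approximation schemes are known for budgeted maximization problems with unreliable edges, by Hassin, Ravi, Salman and Segev [14] and by Choudhary, Cohen, Narayanaswamy, Peleg and Vijayaragunathan [7]. Section 3 follows their approach. In particular, the encoding of a number problem through the extremum of a linear term plus an exponential term appears in [7].

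Our relaxation uses the perspective of a convex function, a standard device in mixed-integer programming [11]. Lemma 4 adapts Feige's argument [10] of iterating a partial covering algorithm. The greedy analysis in Section 4.3 is that of the relative greedy heuristic, as formulated by Nutov and Shalom [15, Theorem 4]. The main new ingredients are the rounding inequality of Lemma 3 and the reduction of Proposition 4, which yield the same constant.

## 3 Probabilistic dominating set in general trees

### 3.1 Hardness

**Proposition 1.** PROBABILISTIC MIN DOMINATING SET *with probabilities encoded in binary is* **NP**-*hard in trees, even in those with at most one vertex of degree greater than 2.*

**Proof.** We reduce from SUBSET SUM [12]. We are given positive integers $a_1,\dots,a_m$ with sum $A$ and an integer target $T\in[0,A]$. Put

$$t_j=\frac{a_j}{2A},\qquad \tau=\frac{T}{2A},\qquad \kappa=\frac{e^{-\tau}}2,\qquad \pi_j=1-e^{-t_j},\qquad b_j=\frac{\kappa t_j}{\pi_j},$$

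and $b_0=1/2$. Since $t/(1-e^{-t})\le1+t$, we have $0<b_j\le3/4$.

The tree has a centre $r$, a path $r,v_0,\ell_0$, and a path $r,u_j,v_j,\ell_j$ for each $1\le j\le m$. The centre and the leaves $\ell_j$ have probability 1, each $u_j$ has probability $\pi_j$, and each $v_j$ has probability $b_j$. We first work with these real numbers. By Lemma 1 we may minimize over all subsets $D$.

If $v_j\in D$ and $\ell_j\notin D$, these two vertices together contribute $b_j+(1-b_j)=1$. In every other case, $\ell_j$ alone contributes 1. Putting $v_j$ into $D$ and removing $\ell_j$ increases no contribution outside this pair. So we may assume $v_j\in D$ and $\ell_j\notin D$ for all $j\ge0$.

If now $r\in D$, then $F(D)\ge m+2$. If $r\notin D$, then $F(D)\le m+1+\frac12+\sum_j\pi_j\le m+2$. So we may also assume $r\notin D$. Writing $t=\sum_{j:\,u_j\in D}t_j\in[0,1/2]$, we obtain

$$F(D)=m+1+\sum_{j=1}^m\pi_j(1-b_j)+\kappa t+\tfrac12e^{-t}.$$

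As a function of $t$, this expression has derivative zero at $\tau$ and second derivative greater than $1/4$ on $[0,1/2]$. Let $F_0$ be its value at $\tau$. If some subset sums to $T$, then $\mathrm{opt}=F_0$. Otherwise $|t-\tau|\ge1/(2A)$ for every choice of $D$, and $\mathrm{opt}\ge F_0+1/(32A^2)$.

Finally, replace each probability by a rational in $(0,1]$ at distance at most $1/(200A^2n^2)$. This takes polynomial time. Each contribution is a product of at most $n$ factors in $[0,1]$, so each $F(D)$ changes by at most $1/(200A^2)$. Any rational within $1/(200A^2)$ of $F_0+1/(64A^2)$ then separates the two cases. ∎

### 3.2 An approximation scheme

**Proposition 2.** *In trees with arbitrary probabilities, for every rational $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximate solution can be computed with $O(n^3/\varepsilon)$ arithmetic operations on numbers of polynomial length.*

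**Proof.** Put $\eta=\varepsilon P/n^2$ and $\widetilde F(D)=\sum_v\lceil C_v(D)/\eta\rceil$. Lemma 2 gives $P\le n\cdot\mathrm{opt}$, so

$$F(D)\le\eta\widetilde F(D)\le F(D)+\varepsilon\cdot\mathrm{opt}.$$

By Lemma 1, it suffices to minimize $\widetilde F$ exactly over all subsets. Its values are integers not exceeding $L=n^2/\varepsilon+n$.

Root the tree. Let $A_v$ be the minimum total rounded contribution of the subtree of $v$ when $v\in D$. Let $B_v(t)$ be the same minimum when $v\notin D$, where $t$ is the factor due to the parent $f$ of $v$: it is $q_f$ if $f\in D$, and 1 otherwise. With $K$ the set of children of $v$,

$$A_v=\lceil p_v/\eta\rceil+\sum_{u\in K}\min\{A_u,B_u(q_v)\},$$

$$B_v(t)=\min_{I\subseteq K}\Bigl\{\Bigl\lceil\frac{tp_v}{\eta}\prod_{u\in I}q_u\Bigr\rceil+\sum_{u\in I}A_u+\sum_{u\in K\setminus I}B_u(1)\Bigr\}.$$

In the second formula, among the sets $I$ giving the same total for the two sums, only one with the smallest product matters. So we scan the children and store the smallest product for each attainable total, starting from the entry $(0,1)$. A child $u$ turns an entry $(s,y)$ into the two candidates $(s+A_u,\,yq_u)$ and $(s+B_u(1),\,y)$.

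This takes $O(L)$ operations per child, hence $O(nL)$ in all. The minimum of $\widetilde F$ is $\min\{A_v,B_v(1)\}$ at the root, and backtracking gives a minimizer. ∎

## 4 Polynomial approximation in general graphs

### 4.1 Networks with heterogeneous sensors: the algorithm

In this subsection, $1/2\le p<1$ and $p_v\le p$ for all $v$. Put

$$\lambda=-\ln(1-p),\qquad \lambda_v=-\ln q_v,\qquad \rho=\rho(p)=\lambda/p.$$

We minimize a convex relaxation of $F$ and then round it nonlinearly.

For real $x$ and $s$, let

$$\psi(x,s)=\sup_{\tau\ge0}\Bigl[x+e^{-\tau}\bigl((1+\tau)(1-x)-s\bigr)\Bigr]. \tag{3}$$

This is a supremum of affine functions whose coefficients lie in $[-1,1]$. Hence $\psi$ is finite, convex, and 1-Lipschitz in each variable. The supremum is reached at $\tau=0$, at $\tau=s/(1-x)$, or in the limit $\tau\to\infty$. In particular, for $s\ge0$,

$$\psi(x,s)=x+(1-x)e^{-s/(1-x)}\quad(0\le x<1),\qquad \psi(1,s)=1 .$$

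For $\mathbf x\in[0,1]^V$, define

$$s_v(\mathbf x)=\sum_{u\in\Gamma(v)}\lambda_ux_u,\qquad \Psi(\mathbf x)=\sum_{v\in V}p_v\,\psi\bigl(x_v,s_v(\mathbf x)\bigr).$$

The function $\Psi$ is convex and equals $F(D)$ at the indicator vector of $D$. Therefore $\min\Psi\le\mathrm{opt}$.

We will select each vertex $v$ with probability $g(x_v)$, where

$$g(x)=\frac{1-(1-p)^x}{p}\in[0,1].$$

The analysis rests on the following inequality.

**Lemma 3.** *For $x\in[0,1]$ and $s\ge0$,*

$$g(x)+(1-g(x))e^{-s}\le\rho\Bigl(\psi(x,s)-\frac{x^2}{250}\Bigr).$$

**Proof.** Since $1/\rho=\int_0^1e^{-\lambda t}dt$ and $\lambda\ge\ln2$, we have $\rho\ge\rho_0:=2\ln2>1.38$. This settles the cases $x=0$ and $x=1$. For $0<x<1$, put

$$\alpha=\frac{g(x)}\rho=\int_0^xe^{-\lambda t}dt,\qquad \beta=\frac{1-g(x)}\rho=\int_x^1e^{-\lambda t}dt .$$

The weighted arithmetic–geometric mean inequality gives

$$\beta e^{-s}\le x\beta^{1/x}+(1-x)e^{-s/(1-x)}.$$

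It is therefore enough to prove

$$\alpha+x\beta^{1/x}\le x-\frac{x^2}{250}. \tag{4}$$

Both $\alpha$ and $\beta$ decrease with $\lambda$, so we may take $\lambda=\ln2$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get

$$\alpha\le x-0.346x^2+0.081x^3.$$

From $(1-2^{-x})^2\ge0$, we get $\beta=(2^{1-x}-1)/\rho_0\le4^{-x}/\rho_0$. Consequently

$$x\beta^{1/x}\le x^2f(1/x),\qquad\text{where } f(t)=\tfrac14\,t\rho_0^{-t}.$$

The function $f$ increases up to $t=1/\ln\rho_0>3$, where it takes its maximum $1/(4e\ln\rho_0)<0.282$. Also, $f(2)=1/(2\rho_0^2)<0.261$. Thus $(\alpha+x\beta^{1/x}-x)/x^2$ is at most

- $-0.346+0.0405+0.282<-0.004$ when $x\le1/2$;
- $-0.346+0.081+0.261=-0.004$ when $x\ge1/2$.

This proves (4). ∎

**Proposition 3.** *If $1/2\le p<1$ and all $p_v\le p$, then a dominating set $D$ with $F(D)\le\rho(p)\,\mathrm{opt}$ can be computed in deterministic polynomial time.*

**Proof.** If the vertices are selected independently with probabilities $\mathbf z\in[0,1]^V$, the expected value of $F$ is the multilinear polynomial

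$$\widehat F(\mathbf z)=\sum_vp_v\Bigl[z_v+(1-z_v)\prod_{u\in\Gamma(v)}(1-p_uz_u)\Bigr].$$

Let $\mathbf x\in[0,1]^V$, and let $g(\mathbf x)$ have coordinates $g(x_v)$. For fixed $x\in[0,1]$, the map $t\mapsto1-(1-t)^x$ is convex on $[0,1)$ and vanishes at 0. So $(1-(1-t)^x)/t$ is nondecreasing in $t$. Since $p_u\le p$, it follows that $1-p_ug(x_u)\le q_u^{x_u}$. Hence, at $\mathbf z=g(\mathbf x)$, the product in the term of $v$ is at most $e^{-s_v(\mathbf x)}$. Lemma 3 gives

$$\widehat F(g(\mathbf x))\le\rho\,\Psi(\mathbf x)-\frac1{250}\sum_vp_vx_v^2. \tag{5}$$

We next show that there is enough slack to absorb numerical errors. Let $L$ be the bit length of the denominator of $p$, so that $L\ge\lambda$. Put $\xi=1/(10nL)$ and $\sigma=\xi^2\min_vp_v/250$. We claim that

$$\widehat F(g(\mathbf x))\le\rho\,\Psi(\mathbf x)-\sigma\qquad\text{for all }\mathbf x\in[0,1]^V. \tag{6}$$

If some $x_v\ge\xi$, this follows from (5). Otherwise $s_v(\mathbf x)\le1/10$ for every $v$. Taking $\tau=0$ in (3) shows that $\psi(x,s)\ge1-s$. Then $\rho\Psi(\mathbf x)\ge0.9\rho P>1.2P$, whereas $\widehat F\le P$ and $\sigma\le0.2P$. This proves (6).

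The convex function $\Psi$ is Lipschitz with a polynomially bounded constant, and it can be evaluated to $k$ bits in time polynomial in $k$ and the input length. The ellipsoid method minimizes such a function over the unit cube, within additive error $\delta$, in time polynomial in the input length and $\log(1/\delta)$ [13, Section 4.3]. The algorithm is as follows.

1. Compute a rational $\mathbf x\in[0,1]^V$ with $\Psi(\mathbf x)\le\min\Psi+\sigma/(2\rho)$.
2. Compute a rational $\mathbf z\in[0,1]^V$ with $|z_v-g(x_v)|\le\sigma/(2n^2)$ for all $v$.
3. For each $v$ in turn, replace $z_v$ by whichever of 0 and 1 gives the smaller value of $\widehat F$.
4. Apply Lemma 1 to $\{v:z_v=1\}$.

The partial derivatives of $\widehat F$ on the cube have absolute value at most $n$. So after step 2, by (6),

$$\widehat F(\mathbf z)\le\rho\Psi(\mathbf x)-\sigma/2\le\rho\cdot\mathrm{opt}.$$

By multilinearity, step 3 does not increase $\widehat F$; this is the method of conditional expectations. Step 4 does not increase $F$. All steps take polynomial time. ∎

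### 4.2 Networks with identical sensors: lower bounds

We use the theorem of Dinur and Steurer [8, Corollary 1.5] in the following form. For every $\varepsilon>0$, unless **P** = **NP**, MIN SET COVER on $N$ elements is not approximable in polynomial time within $(1-\varepsilon)\ln N$ for all large $N$.

A *covering instance* is a triple $(U,\mathcal S,k)$, where $\mathcal S$ is an indexed family of subsets of a nonempty set $U$, $1\le k\le|\mathcal S|$, and $U$ can be covered by at most $k$ members of $\mathcal S$. For $\mathcal C\subseteq\mathcal S$, let $\mathrm{unc}(\mathcal C)$ be the fraction of $U$ that $\mathcal C$ leaves uncovered.

**Lemma 4.** *Fix rationals $a>0$ and $0<\nu<e^{-a}$. Suppose that a polynomial algorithm finds, for every covering instance, a subfamily $\mathcal C$ with*

$$\frac{|\mathcal C|}k+\frac{\mathrm{unc}(\mathcal C)}\nu\le a+1. \tag{7}$$

*Then* **P** = **NP**.

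**Proof.** Put $\delta=-a-\ln\nu>0$ and $\beta=1+\delta/(a+1)$. Writing $t=|\mathcal C|/k$, inequality (7) gives $t\le a+1$ and

$$\mathrm{unc}(\mathcal C)\le\nu(1+a-t)\le\nu e^{a-t}=e^{-t-\delta}\le e^{-\beta t}.$$

In particular, $\mathrm{unc}(\mathcal C)\le e^{-\delta}<1$.

Apply the algorithm repeatedly, with the same $k$, to the elements that are still uncovered. This ends after at most $N=|U|$ rounds. At least one element remains before the last round, so the values of $t$ in the earlier rounds sum to at most $(\ln N)/\beta$. The resulting cover has size at most $k\bigl((\ln N)/\beta+a+1\bigr)$.

Try every $k$, abandoning runs that violate (7) or the time bound, and keep the smallest cover found. As $\beta>1$ is a constant, the theorem of [8] gives **P** = **NP**. ∎

The next lemma is the usual greedy bound for covering designs. We write $[B]=\{1,\dots,B\}$.

**Lemma 5.** *Let $h\le B$ be positive integers, let $\mu<1$ be a fixed rational, and suppose that $\theta=\mu-h/B>0$. In time $2^{O(B)}$ one can construct a family $\mathcal J$ of at most $2B\theta^{-h}$ subsets of $[B]$, each of size $h$, such that every $R\subseteq[B]$ with $|R|\ge\mu B$ contains a member of $\mathcal J$.*

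**Proof.** A uniformly random $h$-subset lies in a given such $R$ with probability

$$\prod_{i=0}^{h-1}\frac{|R|-i}{B-i}\ge\theta^h.$$

So exhaustive search finds an $h$-subset contained in at least a fraction $\theta^h$ of the sets $R$ not yet served. After $\lceil B\theta^{-h}\rceil$ such choices, at most $2^Be^{-B}<1$ sets remain. ∎

The reduction takes $B$ copies of a set system. For each element and each $J\in\mathcal J$, it creates vertices that are costly when the element is uncovered in all the copies indexed by $J$. A true cover in every copy makes these vertices negligible. Conversely, in any cheap solution, each element is unlikely to be uncovered in a fraction $\mu$ of the copies after the failures.

**Proposition 4.** *Fix a rational $p\in(0,1)$ and a constant $1\le r<\rho(p)$. Unless* **P** = **NP**, PROBABILISTIC MIN DOMINATING SET *with all probabilities equal to $p$ has no polynomial $r$-approximation algorithm in bipartite graphs. The same holds in split graphs.*

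**Proof.** Suppose that such an algorithm exists, and put $q=1-p$. We construct the algorithm required by Lemma 4.

*Parameters.* Since $pr<\ln(1/q)$, we can fix rationals $a,\mu,\nu$ with

$$pr<a,\qquad q<\mu<\nu<e^{-a}.$$

Then fix a positive integer $\ell$ so large that

$$\theta:=\mu-1/\ell>q,\qquad pr(1+2/\ell)\le a. \tag{8}$$

Let $(U,\mathcal S,k)$ be a covering instance, with $N=|U|$ and $m=|\mathcal S|$. For a positive integer $h$, put

$$B=\ell h,\qquad W=\Bigl\lceil\frac{aBk}{p(\nu-\mu)}\Bigr\rceil .$$

Choose the least $h$ such that

$$Bmq^h+2NWB\,(q/\theta)^h\le1. \tag{9}$$

The left side is $O(Nmh^2)(q/\theta)^h$, and $q/\theta<1$ is a constant. Hence $h=O(\log(Nm+1))$. The family $\mathcal J$ of Lemma 5 therefore has polynomial size and is found in polynomial time.

*The graph.* There are three classes of vertices:

- the class $K=\mathcal S\times[B]$;
- a class $Z$ of $h$ vertices, each adjacent to all of $K$;
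- a class $X$ containing, for each $e\in U$ and $J\in\mathcal J$, exactly $W$ vertices with neighbourhood $\Gamma_{e,J}=\{(S,i):e\in S,\ i\in J\}$.

This graph is connected and bipartite, and has polynomial size. Making $K$ a clique gives a split graph, to which the rest of the proof applies unchanged.

*An upper bound on the optimum.* Let $\mathcal C^*$ be a cover of size at most $k$, and put $D_0=Z\cup(\mathcal C^*\times[B])$. Every vertex outside $D_0$ has at least $h$ neighbours in $D_0$. By (9),

$$F(D_0)\le p\bigl(h+Bk+(|K|+|X|)q^h\bigr)\le p(h+Bk+1)\le pBk(1+2/\ell).$$

By (8), the assumed algorithm returns a set $D$ with

$$F(D)\le aBk. \tag{10}$$

*Extracting a partial cover.* Keep each vertex of $D\cap K$ independently with probability $p$. For $i\in[B]$, let $\mathcal C_i$ consist of the sets $S$ such that $(S,i)$ is kept. Then

$$\frac1B\sum_{i=1}^B\mathbb E|\mathcal C_i|=\frac{p\,|D\cap K|}B\le\frac{F(D)}B\le ak. \tag{11}$$

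For $e\in U$, let $R_e$ be the set of indices $i$ such that $\mathcal C_i$ does not cover $e$. For $J\in\mathcal J$ we have

$$\Pr[J\subseteq R_e]=q^{|\Gamma_{e,J}\cap D|}.$$

Each of the $W$ vertices associated with $(e,J)$ contributes at least $p$ times this probability to $F(D)$, whether or not it belongs to $D$. The property of $\mathcal J$, the union bound and (10) now give

$$\Pr\bigl[|R_e|\ge\mu B\bigr]\le\sum_{J\in\mathcal J}\Pr[J\subseteq R_e]\le\frac{F(D)}{pW}\le\nu-\mu .$$

Hence $\mathbb E|R_e|\le\mu B+(\nu-\mu)B=\nu B$ for every $e$, and

$$\frac1B\sum_{i=1}^B\mathbb E\,\mathrm{unc}(\mathcal C_i)=\frac1{BN}\sum_{e\in U}\mathbb E|R_e|\le\nu. \tag{12}$$

By (11) and (12), some index $i$ satisfies

$$\mathbb E\Bigl[\frac{|\mathcal C_i|}k+\frac{\mathrm{unc}(\mathcal C_i)}\nu\Bigr]\le a+1.$$

This expectation can be computed exactly in polynomial time, also after some of the independent choices have been fixed. We can thus find $i$ and fix the choices one at a time without increasing it. The resulting subfamily satisfies (7), and Lemma 4 gives **P** = **NP**. ∎

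Propositions 3 and 4 prove Theorem 1.

Some lower limit on $p$ is necessary in that theorem. Indeed, $\rho(p)\to1$ as $p\to0$, whereas the achievable ratio stays bounded away from 1.

**Proposition 5.** *There is an absolute constant $c>0$ such that, for every fixed rational $p\in(0,1)$, the problem with all probabilities equal to $p$ has no polynomial $(1+c)$-approximation algorithm unless* **P** = **NP**.

**Proof.** By [1], there is $\eta\in(0,1)$ such that MAX CUT in cubic graphs is not approximable within $1-\eta$ unless **P** = **NP**. Put $c=\eta^2/16$ and $\lambda=-\ln(1-p)$. If $\lambda>\eta/6$, then $\rho(p)=\lambda/(1-e^{-\lambda})\ge1+\lambda/2>1+c$, and Proposition 4 applies.

Otherwise, fix an integer $t$ such that $a=\lambda t\in[\eta/6,\eta/3]$. Take a cubic graph $H$ with $N$ vertices and maximum cut value $m^*\ge3N/4$. Replace each vertex by an independent set of $t$ copies, and each edge by a complete bipartite graph.

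For a vertex set $D$ of the new graph, let $x_v$ be the fraction of the copies of $v$ that lie in $D$. Put $y_v=\sum_{u\in\Gamma_H(v)}x_u\le3$. Then

$$\frac{F(D)}{pt}=N-\sum_v(1-x_v)(1-e^{-ay_v}).$$

The quantity $Q(D)=\sum_v(1-x_v)y_v$ is the expected value of the cut of $H$ obtained by selecting each $v$ independently with probability $x_v$. For $0\le y\le3$ we have $(1-\eta/2)ay\le1-e^{-ay}\le ay$. Thus

$$N-aQ(D)\le\frac{F(D)}{pt}\le N-(1-\eta/2)\,aQ(D).$$

Taking all copies of one side of a maximum cut, and using Lemma 1, gives $\mathrm{opt}/(pt)\le N-(1-\eta/2)am^*$. So a $(1+c)$-approximate solution $D$ satisfies

$$Q(D)\ge(1-\eta/2)m^*-cN/a\ge(1-\eta/2-8c/\eta)\,m^*=(1-\eta)m^*.$$

Conditional expectations yield a cut of value at least $Q(D)$, whence **P** = **NP**. ∎

### 4.3 Networks of bounded degree

When some probabilities are close or equal to 1, a greedy algorithm gives a bound in terms of the degree. Recall that $d\le\Delta\max_vp_v$ is the largest expected number of surviving neighbours of a vertex.

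**Proposition 6.** *For arbitrary probabilities,* PROBABILISTIC MIN DOMINATING SET *is approximable in polynomial time within $1+\ln(1+d)\le1+\ln(1+\Delta)$.*

**Proof.** Start with $D=\emptyset$. Define the density of $u\notin D$ as $\bigl(\Phi(D)-\Phi(D\cup\{u\})\bigr)/p_u$. While some density exceeds 1, add a vertex of maximum density. Then apply Lemma 1.

Let $D^*$ be an optimal dominating set. Put $w^*=w(D^*)>0$ and $R(D)=\Phi(D)-\Phi(D^*)$. Define

$$H(y)=\begin{cases}y&y\le w^*,\\ w^*\bigl(1+\ln(y/w^*)\bigr)&y\ge w^*.\end{cases}$$

This function is increasing and concave, with $H'(y)=1/\max\{1,y/w^*\}$.

By (2), a vertex $u$ added to $D$ has density $\theta\ge\max\{1,R(D)/w^*\}$. Its addition lowers $R$ by $\theta p_u$. By concavity, it lowers $H(R)$ by at least $p_u$. So $w(D)+H(R(D))$ never increases during the loop.

When the loop stops, (2) gives $R(D)\le w^*$, so that $H(R(D))=R(D)$. Lemma 2 also gives $R(\emptyset)\le(1+d)w^*$. Therefore

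$$F(D)=w(D)+R(D)+\Phi(D^*)\le H(R(\emptyset))+\Phi(D^*)\le\bigl(1+\ln(1+d)\bigr)w^*+\Phi(D^*).$$

The claim follows, since $\mathrm{opt}=w^*+\Phi(D^*)$. ∎

Together, the two algorithms are optimal up to lower-order terms when both the degree and the probabilities are bounded.

**Corollary 1.** *Fix an integer $\Delta\ge1$ and a rational $p\in(0,1]$. Let $\Lambda=\min\{\Delta,1/(1-p)\}$, with $\Lambda=\Delta$ if $p=1$. Instances with degrees at most $\Delta$ and probabilities at most $p$ are approximable within $\ln\Lambda+2$. There are absolute constants $c_1,\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$, they are not approximable within $\ln\Lambda-c_1\ln\ln\Lambda$ unless* **P** = **NP**, *even when all probabilities equal $p$.*

**Proof.** If $\Lambda=\Delta$, the upper bound follows from Proposition 6. Otherwise it follows from Proposition 3, because $\rho(p)\le1+\ln\frac1{1-p}$ for $p\ge1/2$, and because ratio $\rho(1/2)<2$ is available for $p<1/2$.

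For the lower bound, we use the following result of Chlebík and Chlebíková [6]. For an absolute constant $c_0$ and all sufficiently large $B$, it is **NP**-hard to approximate MIN DOMINATING SET within $\ln B-c_0\ln\ln B$ in graphs of degree at most $B$.

Take $B=\lfloor\Lambda/\ln\Lambda\rfloor\le\Delta$, and give probability $p$ to every vertex of such a graph. Its domination number $\gamma$ satisfies $n-\gamma\le B\gamma$. Hence

$$\mathrm{opt}\le p\gamma\bigl(1+B(1-p)\bigr)\le p\gamma\,(1+1/\ln\Lambda).$$

Since $F(D)\ge p|D|$, ratio $r$ for the probabilistic problem gives ratio $r(1+1/\ln\Lambda)$ for MIN DOMINATING SET. Unless **P** = **NP**, this forces

$$r\ge\frac{\ln B-c_0\ln\ln B}{1+1/\ln\Lambda}=\ln\Lambda-O(\ln\ln\Lambda).\qquad∎$$

## 5 Conclusion

For survival probabilities bounded by a fixed rational $p\in[1/2,1)$, and assuming **P** ≠ **NP**, the best polynomial approximation ratio for PROBABILISTIC MIN DOMINATING SET is exactly $\frac1p\ln\frac1{1-p}$. In this range, heterogeneous sensors are no harder to handle than identical ones. In trees with unrestricted degrees and probabilities, the problem is **NP**-hard but has a fully polynomial time approximation scheme.

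We have not determined the threshold for $p<1/2$. Our results place it between $\max\{\rho(p),1+c\}$ and $2\ln2$. The proof of Proposition 5 shows that MAX CUT is embedded in the problem for small $p$, which suggests trying semidefinite relaxations there.
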